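# Optimal Filtering with Humans: Polylogarithmic Arithmetic Complexity for Fixed Rational Parameters, and a Uniform Near-Linear Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A filtering strategy decides whether an item has a property by asking error-prone people at most $m$ yes/no questions. Parameswaran et al. find the probabilistic strategy of least expected cost under an error bound by linear programming, with a stated running time of $O(m^4)$. We give two deterministic algorithms that find an exactly optimal strategy. Both assume that the selectivity and the two error rates lie in $(0,1)$ and that the error rates sum to less than one. For fixed rational parameters, one algorithm returns the strategy in compressed form using $O(\log^6 m)$ arithmetic operations and $m\,\mathrm{polylog}(m)$ bit operations. The other accepts real parameters and uses $O(m\log^7 m)$ arithmetic operations, with an absolute constant.

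## 1. INTRODUCTION

People can check properties of images and text that programs find difficult, but their answers cost money and are sometimes wrong. A system that filters data with a crowd must therefore decide, after each answer, whether another one is worth buying.

Parameswaran, Garcia-Molina, Park, Polyzotis, Ramesh and Widom [13] formalized this decision in the CrowdScreen framework. An item satisfies the filter with probability $s$, and workers have false positive rate $e_0$ and false negative rate $e_1$. The goal is to minimize the expected number of questions, subject to an expected error of at most $\tau$ and a budget of $m$ questions per item. Their main result (Theorem 4.1 of [13]) finds the best probabilistic strategy by a linear program, with a stated bound of $O(m^4)$. Groz, Levin, Meilijson and Milo [6] later made the algorithms of the framework more scalable.

The grid of possible answer counts has $\Theta(m^2)$ points, and we know of no published exact algorithm that uses $o(m^2)$ operations. Must every point be examined? Must one even examine every value of the number of questions asked? We show that the first is never necessary, and that the second is unnecessary for fixed rational parameters.

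Throughout, $0<s,e_0,e_1<1$, $\tau>0$ and $\delta=1-e_0-e_1>0$. For rational $s,e_0,e_1,\tau$, we write $L$ for their total bit length and put $\Lambda=L/\delta$. This paper contributes the following:

- For real parameters, we find an exactly optimal probabilistic strategy in $O(m\log^7 m)$ arithmetic operations (Section 4). The main step is an exact search for a Lagrange multiplier whose cost does not depend on numerical precision.
- For rational parameters, we show that some optimal strategy consists of a constant number of strips between parallel lines, except during the last $O(\Lambda^2\log m)$ questions (Section 5).
- We compute that strategy in $O(\Lambda^6\log^6 m)$ arithmetic operations and $m\cdot\mathrm{poly}(\Lambda,\log m)$ bit operations (Section 5). For fixed parameters, the arithmetic count is polynomial in the number of digits of $m$.
- We extend the $O(m\log^7m)$ bound to minimizing error under a bound on expected cost (Section 6).

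## 2. PRELIMINARIES

### 2.1 Formal Definitions

Answers are independent given the item's true value. A *point* $v=(t,y)$ records that $t$ answers have arrived and that $y$ of them are YES. We call $t$ the *level* of $v$. The *children* of $v$ are $v'=(t+1,y)$ and $v''=(t+1,y+1)$. We allow $0\le t\le m$ and every integer $y$. Points with $y\notin[0,t]$ are never reached, but they save us boundary cases.

As in [13], put
$$S_0(v)=(1-s)\,e_0^{\,y}(1-e_0)^{t-y},\qquad S_1(v)=s\,(1-e_1)^{y}e_1^{\,t-y}.$$
At a reachable point, these are the probabilities of one particular answer sequence leading to $v$, jointly with the item failing or satisfying the filter. The *odds* at $v$ are
$$\rho(v)=\frac{S_1(v)}{S_0(v)}=\rho_0R^yB^{-t},\quad\text{where}\quad \rho_0=\frac{s}{1-s},\quad B=\frac{1-e_0}{e_1},\quad R=B\,\frac{1-e_1}{e_0}. \tag{1}$$
Both $B$ and $R/B$ are at least $1/(1-\delta)$, so $1<B<R$ and $\ln R\ge2\delta$. Odds $\rho\ge1$ form the *upper side*, and odds $\rho<1$ the *lower side*.

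A *strategy* assigns to each point a probability of continuing, which is zero on level $m$. It is *deterministic* if all these probabilities are 0 or 1. On terminating, it returns Pass on the upper side and Fail on the lower side. This loses nothing, because it picks the likelier value. Each sequence that terminates at $v$ then contributes $g(v)=\min(S_0(v),S_1(v))$ to the error.

### 2.2 Metrics

We track error and cost together. Let $U^{\rm stop}(v)=\big(g(v),\ t\,(S_0(v)+S_1(v))\big)$. For a deterministic strategy, define
$$U(v)=\begin{cases}U^{\rm stop}(v)&\text{if it terminates at }v,\\ U(v')+U(v'')&\text{if it continues at }v.\end{cases}\tag{2}$$
For a probabilistic strategy, average the two cases. The expected error $E$ and expected cost $C$ are given by $(E,C)=U(0,0)$.

### 2.3 The Problem

**PROBLEM 1 (CORE).** *Given $s,e_0,e_1,\tau$ and $m\ge2$, find a strategy that minimizes $C$ subject to $E\le\tau$, or report that none exists.*

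This is the problem solved by the linear program of [13]. We write the constraints weakly so that the minimum is attained. If $\tau\ge\min(s,1-s)$, asking nothing is optimal, so for Problem 1 we assume $\tau<\min(s,1-s)$.

An *operation* is an exact addition, subtraction, multiplication, division or comparison. Integer division is applied only to indices of $O(\log m)$ bits. Since exact numbers can be long, we also give bit complexities.

## 3. DETERMINISTIC STRATEGIES

This section studies the strategies that minimize $E+cC$ for a given *price* $c\in[0,1]$. Sections 3.1 and 3.2 are classical in substance [2]. We prove the precise forms that we need.

### 3.1 Prices

For positive $u=(u_0,u_1)$, let $G_0(u)=\min(u_0,u_1)$. For $n\ge1$, let
$$\begin{aligned}H_n(u)&=c(u_0+u_1)+G_{n-1}\big((1-e_0)u_0,\ e_1u_1\big)+G_{n-1}\big(e_0u_0,\ (1-e_1)u_1\big),\\ G_n(u)&=\min\big(G_0(u),H_n(u)\big).\end{aligned}\tag{3}$$
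These functions are homogeneous of degree one, so $h_n(\rho)=H_n(u)/G_0(u)$ depends on $u$ only through $\rho=u_1/u_0$. Write $\bar\rho=\max(\rho,1/\rho)$ and $\kappa=\sqrt{1-\delta^2}$.

**LEMMA 3.1 (MONOTONICITY).**

*(a) If $1\le n\le n'$, then $0\le h_n(\rho)-h_{n'}(\rho)\le\sqrt{\bar\rho}\,\kappa^n$.*

*(b) If $\rho,\rho'$ are on the same side and $\bar\rho'\ge\bar\rho$, then $h_n(\rho')-h_n(\rho)\ge c(\bar\rho'-\bar\rho)$.*

*(c) The value $h_n(\rho)$ is continuous and strictly increasing in $c$. It is at least $c(1+\bar\rho)$, and it is at most 1 when $c=0$.*

PROOF. By induction, $G_n$ is nonnegative, continuous in $c$, nondecreasing in $u_0$, $u_1$ and $c$, and nonincreasing in $n$. Now $h_n(\rho)$ equals $H_n(1,\bar\rho)$ on the upper side and $H_n(\bar\rho,1)$ on the lower side. This gives (b), the lower bound in (a), and all of (c) except its last claim. That claim holds because a sum of minima is at most the minimum of the sums.

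For the upper bound in (a), we use
$$\sqrt{(1-e_0)e_1}+\sqrt{e_0(1-e_1)}\le\kappa. \tag{4}$$
To see this, write $e_0=\sin^2\varphi$ and $e_1=\sin^2\psi$ with acute angles. The left side is $\sin(\varphi+\psi)$, while $\delta=\cos(\varphi+\psi)\cos(\varphi-\psi)$.

The bound $G_n-G_{n'}\le\sqrt{u_0u_1}\,\kappa^n$ holds for $n=0$. If it holds for $n-1$, then (3) and (4) give $G_n-G_{n'}\le H_n-H_{n'}\le\sqrt{u_0u_1}\,\kappa^n$. Dividing by $G_0(u)$ proves (a). □

At a point $v$ of level $t$, write $G(v)$ and $H(v)$ for $G_{m-t}$ and $H_{m-t}$ evaluated at $(S_0(v),S_1(v))$. A deterministic strategy is *$c$-greedy* if it continues wherever $H<g$ and terminates wherever $H>g$. A point with $H=g$ is a *tie*, and either action is allowed there.

Since $S_k(v)=S_k(v')+S_k(v'')$, backward induction shows that every strategy satisfies
$$(1,c)\cdot U(v)\ \ge\ G(v)+ct\,(S_0(v)+S_1(v)),$$
with equality for $c$-greedy strategies. Hence these strategies minimize $E+cC$ among all probabilistic strategies. They also satisfy
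$$H(v)-g(v)=(1,c)\cdot\big(U(v')+U(v'')-U^{\rm stop}(v)\big). \tag{5}$$

By Lemma 3.1(c), each point with $t<m$ is a tie at exactly one price $\gamma(v)\in[0,1)$, which we call its *key*. Let $\sigma_c$ be the $c$-greedy strategy that terminates at ties. It continues exactly where $\gamma(v)>c$. In particular, $\sigma_0$ has the least possible error, and $\sigma_1$ asks nothing.

### 3.2 Ladders

A deterministic strategy is a *ladder* if it has integer *thresholds* $f_t\le p_t$ with two properties:

- On level $t$, it returns Fail for $y<f_t$, continues for $f_t\le y<p_t$, and returns Pass for $y\ge p_t$.
- The increments $f_{t+1}-f_t$ and $p_{t+1}-p_t$ lie in $\{0,1\}$.

**LEMMA 3.2 (LADDERS).** *For $c>0$, every $c$-greedy strategy is a ladder, and each level has at most one tie on each side.*

PROOF. Lemma 3.1(b) gives the thresholds and the claim about ties.

If $(t,y)$ is a Pass point, then $(t+1,y+1)$ has larger odds and fewer questions left. It is therefore a Pass point, by Lemma 3.1(a,b) or because it lies on level $m$. So $p_{t+1}\le p_t+1$.

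If both children of $v$ are Pass points, then $\rho(v)>1$ and $H(v)=c(S_0(v)+S_1(v))+S_0(v)>g(v)$. So $v$ is a Pass point, and $p_t\le p_{t+1}$.

Exchanging YES with NO and Pass with Fail gives $f_t\le f_{t+1}\le f_t+1$. □

Let $d$ be the least $y$ with $\rho(m,y)\ge1$. Then $f_m=p_m=d$, so
$$d-(m-t)\le f_t\le p_t\le d. \tag{6}$$
It follows that at most $m^2$ points have a positive key. Hence $\sigma_0=\sigma_c$ for all small $c>0$, and $\sigma_0$ is a ladder too.

### 3.3 Sweeping a Ladder

We now adapt the convolution method of Ahmad et al. [1] to two boundaries. In this subsection we assume $1\le d\le m$. All points used then have coordinates $O(m)$, so after tabulating $O(m)$ powers we can find any $U^{\rm stop}(v)$ in $O(1)$ operations. Polynomials of degree $n$ can be multiplied in $O(M(n))$ operations, where $M(n)=n\log n\log\log n$ [5]. Logarithms in cost bounds are taken to be at least 1.

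The *$r$-window* of a ladder at level $t$ consists of $f_t$, $p_t$, and the pairs $U(t,y)$ for all $y$ within distance $r$ of $f_t$ or $p_t$.

**LEMMA 3.3 (SWEEP).** *Let a ladder be specified either by its thresholds or as $\sigma_c$. Let $1\le n\le j\le m$ and $n\le r\le2m$. From the $(n+r)$-window at level $j$, we can compute the thresholds of levels $j-n,\dots,j$ and the $r$-window at level $j-n$ in $O(M(r)+M(n)\log n)$ operations.*

PROOF. Suppose $n=1$. The only actions on level $j-1$ not implied by the ladder property are those at $y=f_j-1$ and $y=p_j-1$. We look them up or decide them by (5), and then apply (2).

For $n\ge2$, put $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. The input contains the $2n$-window. One recursive call gives the $(n+n_2)$-window at level $j-n_1$. A second gives the $n$-window at level $j-n$.

It remains to widen this window to radius $r$. Termination points are immediate. A continue point outside the $n$-window has $f_{j-n}+n<y<p_{j-n}-n$. By the ladder property, all its descendants through level $j$ are continue points. Hence
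$$U(j-n,y)=\sum_{l=0}^n\binom nl\,U(j,y+l).$$
If $y$ is within $r$ of a threshold of level $j-n$, then $y+l$ is within $n+r$ of the corresponding threshold of level $j$. So all terms are available, and $O(1)$ polynomial products of degree $O(r)$ give all the sums.

This step costs $O(M(r))$. Every recursive call has radius proportional to its number of levels, so the recursive calls cost $O(M(n)\log n)$ in total. □

Windows at level $m$ are explicit. Taking $n=r=j=m$ therefore gives $(E,C)$, because the origin lies in the resulting window by (6).

## 4. PROBABILISTIC STRATEGIES

### 4.1 Brackets

A *bracket* is a pair $0\le a<b\le1$ such that no key lies in the open interval $(a,b)$ and $E(\sigma_a)\le\tau<E(\sigma_b)$.

Given a bracket, list the thresholds in the order $f_0,p_0,\dots,f_{m-1},p_{m-1}$. For $0\le i\le 2m$, the *hybrid* $\pi_i$ takes the first $i$ of them from $\sigma_a$ and the rest from $\sigma_b$.

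**LEMMA 4.1 (BRACKET).** *All hybrids are $b$-greedy. Evaluating $O(\log m)$ of them yields an optimal strategy for Problem 1, which differs from a hybrid at no more than one point.*

PROOF. The strategy $\sigma_a$ continues exactly where $\gamma(v)\ge b$. So it is $b$-greedy and differs from $\sigma_b$ only at ties. The threshold $f_t$ governs the lower side and $p_t$ the upper side. Thus every hybrid is $b$-greedy, and by Lemma 3.2 consecutive hybrids differ in at most one point.

Since $E(\pi_0)>\tau\ge E(\pi_{2m})$, bisection finds an $i$ with $E(\pi_{i-1})>\tau\ge E(\pi_i)$. At the point where these two hybrids differ, follow $\pi_i$ with probability
$$\frac{E(\pi_{i-1})-\tau}{E(\pi_{i-1})-E(\pi_i)},$$
and follow $\pi_{i-1}$ otherwise. No path visits that point twice, so the resulting strategy $\pi^*$ is a mixture of the two hybrids. It has error exactly $\tau$ and minimizes $E+bC$. Any feasible $\pi$ therefore satisfies
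$$\tau+bC(\pi)\ge E(\pi)+bC(\pi)\ge\tau+bC(\pi^*).$$
As $b>0$, the strategy $\pi^*$ is optimal. □

### 4.2 Finding a Bracket

Bisecting on the price does not give a uniform bound, because distinct keys may be extremely close. Parametric search [9] would use a full sweep for each of $\Theta(m)$ comparisons. We instead let a block of levels *guess* the outcomes of comparisons from its own data, and we check the guesses only occasionally. As in the halving algorithm of online learning [8], each wrong guess halves a set of possibilities.

**Blocks:** A *block* $[i,j)$ consists of the levels $i,\dots,j-1$ and has size $n=j-i$. A nonempty open interval $I\subseteq(0,1)$ is *clean from $j$* if it contains no key of a point of level $j$ or greater. On those levels, $\sigma_c$ is then the same for every $c\in I$. We call its $2n$-window at level $j$ the *summary* of the block.

For $c\in I$, let $N(c)$ be the number of points of the block whose key exceeds $c$. This is a nonincreasing function with values in $[0,m^2]$. It equals $\sum_{i\le t<j}(p_t-f_t)$ for the thresholds of $\sigma_c$. One sweep from the summary therefore computes it in $O(M(n)\log n)$ operations.

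**Specification:** The procedure `search` receives a block $[i,j)$, an interval $I$ clean from $j$, the summary, and a *test* $T:I\to\{\text{low},\text{high}\}$. It returns a subinterval of $I$ that is clean from $i$. A new left endpoint must be a key of the block that tests low. A new right endpoint must be a key of the block that tests high.

**One level:** If $n=1$, then by Lemma 3.2 only $(j-1,f_j-1)$ and $(j-1,p_j-1)$ can have keys in $I$. For each of them, (5) is a known, strictly increasing affine function of $c\in I$. If its root lies in the current interval, that root is the key. We test it, and make it the left endpoint if it is low and the right endpoint if it is high.

**Several levels:** Fix $\mu=\lceil\log_2(m^2+1)\rceil$ and $K=\mu^2$. Split the block as evenly as possible into $\min(K,n)$ sub-blocks. Start with $(a,b)=I$ and $[lo,hi]=[0,m^2]$. Treat the sub-blocks from the last to the first, as follows.

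1. Compute the summary of the sub-block by a sweep at price $(a+b)/2$.
2. Put $k=\lfloor(lo+hi)/2\rfloor$. Define a test $T'$ that calls $c$ low exactly when $N(c)>k$, where $N$ counts over the whole block $[i,j)$.
3. Call `search` on the sub-block with interval $(a,b)$ and test $T'$. Let $(a',b')$ be the result.
4. If $a'>a$ and $T(a')$ is high, *reject*: set $b=a'$ and $lo=k+1$, and repeat this sub-block.
5. Otherwise, if $b'<b$ and $T(b')$ is low, *reject*: set $a=b'$ and $hi=k$, and repeat this sub-block.
6. Otherwise *accept*: set $(a,b)=(a',b')$ and move to the next sub-block.

After the last acceptance, return $(a,b)$.

For a sub-block $[i',j')$, Step 1 sweeps $l=j-j'$ levels with output radius $2n-l$. This radius is at least $l$ and at least $2(j'-i')$, as required. No sweep is needed when $l=0$.

**LEMMA 4.2 (FEW REJECTIONS).** *The procedure `search` meets its specification. Each call rejects at most $\mu$ times and evaluates its own test $T$ at most $2(K+\mu)$ times.*

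PROOF. We use induction on $n$, the case $n=1$ being clear. The current interval only shrinks and stays nonempty. Steps 4–6 install only endpoints that are keys of the block and have the required value of $T$. After a sub-block is accepted, the interval contains none of its keys. So the specification holds on termination.

We claim that $lo\le N(c)\le hi$ throughout the current interval. In Step 4, the recursive call guarantees that $T'(a')$ is low, so $N(c)\ge N(a')>k$ for $c<a'$. In Step 5, it guarantees that $T'(b')$ is high, so $N(c)\le N(b')\le k$ for $c>b'$. This proves the claim.

Each rejection reduces the number of integers in $[lo,hi]$ to at most half, rounded up. After $\mu$ rejections, $lo=hi$. Then $N$ is constant on the current open interval, which therefore contains no key of the block. No later recursive call can change an endpoint, so there is no further rejection.

Finally, $T$ is never passed to a recursive call, and each attempt evaluates it at most twice. □

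The algorithm `guess` applies `search` to all the levels.

**THEOREM 4.3 (BEST STRATEGY: UNIFORM BOUND).** *For real $0<s,e_0,e_1<1$ with $e_0+e_1<1$, Problem 1 can be solved exactly in $O(m\log^7m)$ operations, with an absolute constant. For rational inputs, $m^2L\,\mathrm{polylog}(mL)$ bit operations suffice.*

PROOF. Scan the reachable points of level $m$. If $d\notin[1,m]$, then $\sigma_0$ terminates at the origin by (6), so the problem is infeasible. Otherwise compute $E(\sigma_0)$, and report infeasibility if it exceeds $\tau$.

In the remaining case, $E(\sigma_0)\le\tau<E(\sigma_1)$. Run `search` on the block $[0,m)$ and the interval $(0,1)$, calling $c$ low when $E(\sigma_c)\le\tau$. The result is a bracket, and Lemmas 4.1 and 3.3 finish the computation.

*Operations.* Charge each call of size $n\ge2$ for its executions of Step 1, its evaluations of $T'$, and the constant work of its children of size one. By Lemma 4.2, it has at most $K+\mu$ children, and each evaluates $T'$ at most $2(K+\mu)$ times. The charge is thus $O(K^2M(n)\log n)$.

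If $n<K$, all children have size one. If $n\ge K$, their sizes sum to at most
$$n+\mu\lceil n/K\rceil\le n(1+2/\mu).$$
The recursion has depth at most $\lceil\log_Km\rceil\le\mu$. At each depth, the calls of size at least two therefore have total size at most $m(1+2/\mu)^\mu=O(m)$. The total charge is
$$O\!\left(\frac{\log m}{\log\log m}\cdot K^2\cdot m\log^2m\log\log m\right)=O(m\log^7m).$$
The outermost test and Lemma 4.1 add only $O(K)$ full sweeps.

*Bits.* The values $S_0,S_1$ that we use have $O(mL)$-bit numerators over a common $O(mL)$-bit denominator. Each coordinate of $U$ is an integer combination of them with total coefficient at most $m2^m$. By (5), every key that we compute has $O(mL)$ bits. Every price used is 0, 1, such a key, or the mean of two of these. We perform the polynomial products by clearing the common denominator and packing coefficients into integers. Fast integer arithmetic gives the stated bound. □

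## 5. LARGE BUDGETS

We now avoid visiting most levels at all. In this section the inputs are rational.

### 5.1 Prices and Ranks

**A lower bound on the price:** Let $m_0$ be the least integer with $\kappa^{m_0}\le\tau$, and put $c_0=\tau/(2m_0)$. Then $\log(1/c_0)=O(L)$. By (4) and $g\le\sqrt{S_0S_1}$, asking exactly $m_0$ questions gives error at most $\kappa^{m_0}/2$. Comparing $\sigma_{c_0}$ with that strategy gives
$$E(\sigma_{c_0})\le\tau/2+c_0m_0=\tau\qquad\text{if }m\ge m_0. \tag{7}$$
We therefore consider only prices $c\ge c_0$. By Lemma 3.1(c), a $c$-greedy strategy then continues only at odds in $(c_0,1/c_0)$. This interval contains $\rho_0$, since $c_0<\tau<\min(s,1-s)$.

**Ranks:** Let $\theta=\ln B/\ln R\in(0,1)$, so that $\rho(t,y)=\rho_0R^{y-\theta t}$. We replace $\theta$ by a reduced fraction $P/Q$ with $2\le Q\le2m$:

- If $\theta$ is a fraction with denominator at most $m$, take $P/Q=\theta$.
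- Otherwise, let $p/q<\theta<p'/q'$ be its neighbors among such fractions, and take $P=p+p'$ and $Q=q+q'$. By the standard properties of Farey sequences, $Q>m$, and no fraction strictly between the neighbors has a denominator smaller than $Q$.

A Stern–Brocot descent finds $P/Q$. It has $O(\log m)$ runs of equal turns, and bisection finds the length of each run. Comparing $\theta$ with a fraction $p/q$ amounts to comparing $B^q$ with $R^p$. The total cost is $O(\log^3m)$ operations.

The *rank* of $(t,y)$ is $Qy-Pt$. Each integer $z$ is the rank of exactly one pair with $0\le t<Q$. Let $\rho_z$ be the value of (1) at that pair. In both cases above, every point of rank $z$ and level at most $m$ has odds $\rho_z$.

For integers $t,y$ with $|t|<Q$, the numbers $y-\theta t$ and $Qy-Pt$ have the same sign. Hence $\rho_z$ increases strictly with $z$. Moreover, $\rho_{z+1}/\rho_z=R^yB^{-t}$ for one of the two solutions of $Qy-Pt=1$ with $|t|<Q$. So we can compute
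$$\eta=\min\Big(1,\ \min_z\ \rho_{z+1}/\rho_z-1\Big)>0.$$

To bound $\eta$, we use the following special case of a published theorem.

**THEOREM 5.1 (BAKER AND WÜSTHOLZ [3]).** *There is an absolute constant $c_1$ with the following property. Let $\xi_1,\xi_2$ be positive rationals with numerators and denominators at most $A$. Let $b_1,b_2$ be integers of absolute value at most $D$, where $A,D\ge3$. Then $|b_1\ln\xi_1+b_2\ln\xi_2|$ is either zero or at least $\exp(-c_1(\ln A)^2\ln D)$.*

Applied to $R$ and $B$ with $D=2m$, this gives $\log(1/\eta)=O(L^2\log m)$. The algorithm does not need to know $c_1$.

**Body and tail:** Let $n_0$ and $w$ be the least integers with
$$\kappa^{n_0}<c_0\eta\qquad\text{and}\qquad R^{w-1}\ge c_0^{-2}.$$
Then $m_0\le n_0=O(\Lambda^2\log m)$ and $w=O(\Lambda)$. All three integers can be found by repeated multiplication with $\kappa^2$ or $R$.

Until Theorem 5.5, assume $m>\max(n_0,\Lambda)$. The levels $t\le m-n_0$ form the *body*, and the remaining levels form the *tail*.

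### 5.2 The Two Lines

Fix $c\in[c_0,1]$. Let $z^+$ be the least $z$ with $\rho_z\ge1$ and $h_{n_0}(\rho_z)\ge1$. Let $z^-$ be the greatest $z$ with $\rho_z<1$ and $h_{n_0}(\rho_z)\ge1$. The body points of rank $z^+$ form the *upper line*, and those of rank $z^-$ form the *lower line*.

**THEOREM 5.2 (TWO LINES).** *In the body, $\sigma_c$ continues at ranks strictly between $z^-$ and $z^+$. It returns Pass at ranks above $z^+$ and Fail at ranks below $z^-$. There are cut levels $t^+$ and $t^-$ such that, on the line of rank $z^\pm$, it continues exactly when $t<t^\pm$.*

PROOF. A body point has $n\ge n_0$ questions left. If $z^-<z<z^+$, then $h_n(\rho_z)\le h_{n_0}(\rho_z)<1$.

Suppose $z>z^+$, and put $\rho=\rho_{z^+}\ge1$. Then $\rho_z\ge(1+\eta)\rho$, and Lemma 3.1 gives
$$h_n(\rho_z)\ \ge\ h_n(\rho)+c\eta\rho\ \ge\ 1-\sqrt\rho\,\kappa^{n_0}+c_0\eta\rho\ >\ 1.$$
The case $z<z^-$ is the same with reciprocal odds. Along either line the odds are constant, so Lemma 3.1(a) gives the cut level. □

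### 5.3 Evaluating Strips

A *strip* is a range of consecutive levels together with two integers $z_1\le z_2$. A strategy follows the strip if, on those levels, it returns Fail at ranks below $z_1$, continues at ranks in $[z_1,z_2)$, and returns Pass otherwise.

A deterministic strategy is *compact* if it continues only at odds in $(c_0,1/c_0)$ and is given by $O(1)$ strips in the body and explicit thresholds in the tail. By Theorem 5.2, $\sigma_c$ is compact for $c\ge c_0$. So are the hybrids of any bracket with $a\ge c_0$.

**LEMMA 5.3 (EVALUATION).** *For a compact strategy, $U(v)$ can be computed in $O(\Lambda^3\log^3m)$ operations at any point whose rank has absolute value $O(Qw)$.*

PROOF. Write $Pt=Qy_t+r_t$ with $0\le r_t<Q$. The point $(t,y_t+i)$ has rank $Qi-r_t$. If $|i|\ge w$, its odds are at least $\rho_0R^{w-1}$ or at most $\rho_0R^{-w}$. They then lie outside $(c_0,1/c_0)$, so the point terminates, and repeated squaring gives its value.

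Let $X_t$ be the vector, of dimension $O(w)$, that holds:

- the pairs $U(t,y_t+i)$ for $|i|\le w$; and
- the four numbers $S_k(t,y_t)$ and $t\,S_k(t,y_t)$, for $k=0,1$.

We compute $X_m$ directly and pass through the tail by (2), in $O(n_0w+\log m)$ operations.

Within a strip, $X_t$ is a linear function of $X_{t+1}$. Indeed, the last four coordinates transform linearly, with coefficients that depend only on $y_{t+1}-y_t\in\{0,1\}$. The value of a termination point is linear in those four coordinates, with coefficients that depend only on $i$ and the label. A continue point has $|i|<w$, so the values of both its children occur in $X_{t+1}$.

Thus $X_t=\Phi(r_t)X_{t+1}$. The matrix $\Phi(r)$ is determined by whether $r+P\ge Q$ and by the integers $\lceil(z_1+r)/Q\rceil$ and $\lceil(z_2+r)/Q\rceil$. Each of these changes at most once as $r$ runs from $0$ to $Q-1$. So $\Phi$ is constant on each of at most four intervals.

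Since $r_{t+1}=(r_t+P)\bmod Q$, Lemma A.1 in the appendix crosses any part of a strip with $O(\log^3m)$ matrix products. Each product costs $O(w^3)$ operations. □

### 5.4 Finding the Strategy

A *price comparison* asks for the sign of an affine function of $c$, whose coefficients depend on $c$ only through the outcomes of earlier price comparisons. Deciding an action by (5) is an example.

**LEMMA 5.4 (FIXED PRICE).** *For $c\in[c_0,1]$, the compact description of $\sigma_c$ and its error can be computed in $O(\Lambda^3\log^4m)$ operations. The computation accesses $c$ only through $O(\Lambda^3\log^2m)$ price comparisons.*

PROOF. We find the tail by backward induction with (2) and (5), examining $O(w)$ points per level. The same procedure, with horizon $n_0$ and initial masses $(1,\rho_z)$, decides whether $h_{n_0}(\rho_z)\ge1$. Bisection over $|z|\le Qw$ then finds $z^+$ and $z^-$. These steps use $O(n_0w\log m+\log^2m)$ operations and price comparisons.

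It remains to find the cut levels, each of which can affect the other. For an interval $J\supseteq J_1=(\rho_{z^-},\rho_{z^+})$, define $G^J_n$ and $H^J_n$ by (3), except that $G_n^J=G_0$ at odds outside $J$. These functions are homogeneous, nonincreasing in $n$, and nonincreasing as $J$ grows. For $n\le n_0$ they equal $G_n$ and $H_n$, because $h_n\ge1$ outside $J_1$.

Let $\pi^J$ continue exactly at the points with odds in $J$ and $H^J<g$. Identity (5) holds for $\pi^J$ with $H^J$ in place of $H$.

Off the two lines, $\pi^J$ agrees with $\sigma_c$. This is immediate in the tail. Strictly between the lines, $H_n^J\le H^J_{n_0}=H_{n_0}<G_0$. Strictly outside them, $H^J\ge H>g$.

Call a point on either line *tempting for $J$* if $H^J(v)<g(v)$. We use three facts.

1. On each line, the tempting points precede all the others. This holds because the odds are constant and $H_n^J$ is nonincreasing in $n$.
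2. A tempting point stays tempting when $J$ grows, and it is a continue point of $\sigma_c$.
3. If no point with odds outside $J$ and level greater than $t$ is tempting, then $H^J=H$ on levels $t,\dots,m-1$.

Fact 3 follows by backward induction. Suppose $H^J=H$ on a level greater than $t$. Every point there with odds outside $J$ has $H\ge g$, by assumption if it is on a line and by the above if it is not. So $G^J=G$ on that level, and $H^J=H$ on the preceding one.

The strategy $\pi^{J_1}$ terminates on both lines, so we know it completely. Lemma 5.3 and one price comparison tell us whether a given point is tempting. The levels on a line form an arithmetic progression, so by Fact 1 bisection finds the last tempting point of each line.

If there is no tempting point, Fact 3 gives $t^+=t^-=0$. Otherwise, let $t^*$ be the greatest level of a tempting point. Suppose that it is attained on the upper line; the other case is symmetric. By Facts 1–3, we may take $t^+=t^*+1$.

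Now let $J_2=(\rho_{z^-},\infty)$. By Fact 2, $\pi^{J_2}$ continues on the upper line exactly at levels below $t^+$. It terminates on the lower line, so again we know it completely. Bisection finds the last point of the lower line that is tempting for $J_2$. By Facts 1–3, we may take $t^-$ to be one more than its level, or zero if there is no such point.

The bisections and the final computation of the error use $O(\log m)$ evaluations and price comparisons. The stated bounds follow. □

The algorithm `strips` applies Megiddo's parametric search [9] to this computation.

**THEOREM 5.5 (BEST STRATEGY: LARGE BUDGETS).** *Let $0<s,e_0,e_1<1$ and $\tau>0$ be rationals of total bit length $L$, with $e_0+e_1<1$. Put $\Lambda=L/(1-e_0-e_1)$. Problem 1 can be solved exactly in*
$$O(\Lambda^6\log^6m)$$
*operations and $m\cdot\mathrm{poly}(\Lambda,\log m)$ bit operations. The strategy is given by $O(1)$ strips, the thresholds of the last $O(\Lambda^2\log m)$ levels, and at most one randomized point with its probability.*

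PROOF. If $m\le\max(n_0,\Lambda)$, then $m=O(\Lambda^2\log m)$, and Theorem 4.3 meets all the bounds. So assume $m>\max(n_0,\Lambda)$.

Start with $(a,b)=(c_0,1)$. By (7), $E(\sigma_a)\le\tau<E(\sigma_b)$. Simulate the computation of Lemma 5.4 for an unspecified $c\in(a,b)$.

When a price comparison involves a nonconstant function with a root $c'\in(a,b)$, run Lemma 5.4 at $c'$. Replace $a$ by $c'$ if $E(\sigma_{c'})\le\tau$, and replace $b$ by $c'$ otherwise. In all cases the comparison now has a single outcome on $(a,b)$, and the simulation proceeds.

At the end, $\sigma_c$ is the same strategy for all $c\in(a,b)$. So that interval contains no key and is a bracket. We compute $\sigma_a$ and $\sigma_b$ by Lemma 5.4 and apply Lemma 4.1, evaluating the hybrids by Lemma 5.3. The cost is dominated by $O(\Lambda^3\log^2m)$ runs of $O(\Lambda^3\log^4m)$ operations each.

For the bit bound, the matrices $\Phi(r)$ have $O(wL)$-bit numerators over a common $O(wL)$-bit denominator. By Lemma A.1, every matrix that we form is a product of at most $2m$ of them, so its entries have $O(mwL)$ bits. The same bound holds for the odds $\rho_z$ and for the values in the backward inductions. These quantities depend on earlier trial prices only through discrete choices. Each trial price is a ratio of coefficients of this length, so lengths do not accumulate from one run to the next. Fast rational arithmetic gives the claim. □

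## 6. OTHER FORMULATIONS

Problem 5 of [13] asks for the least error subject to $C\le\alpha$, where $\alpha\ge0$. Theorem 5.4 of that paper gives it the same $O(m^4)$ bound.

**THEOREM 6.1 (LEAST ERROR).** *For real $0<s,e_0,e_1<1$ with $e_0+e_1<1$, a probabilistic strategy minimizing $E$ subject to $C\le\alpha$ can be found in $O(m\log^7m)$ operations.*

PROOF. If $d\notin[1,m]$, asking nothing is optimal by (6). If $C(\sigma_0)\le\alpha$, return $\sigma_0$.

Otherwise run `search`, calling $c$ low when $C(\sigma_c)>\alpha$. It returns an interval $(a,b)$ without keys such that $C(\sigma_a)>\alpha\ge C(\sigma_b)$. As in Lemma 4.1, mixing two consecutive hybrids gives a strategy $\pi^*$ that has cost $\alpha$ and minimizes $E+bC$. Any feasible $\pi$ then has $E(\pi)\ge E(\pi^*)+b(\alpha-C(\pi))\ge E(\pi^*)$. The operation count is that of Theorem 4.3. □

## 7. RELATED WORK

Earlier work bears on this paper in three areas.

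**Crowd filtering:** The model, the grid, ladder shapes and the linear program come from Parameswaran et al. [13]. Richer worker and rating models were treated in [12]. The closest later work is by Groz et al. [6]. They speed up the algorithms of [13], study how little randomization is needed, and give an efficient heuristic based on Wald's test. We do not claim the ladder form or the single randomized point as new; the latter is also a familiar feature of control problems with one constraint [4]. Our contributions are the running times and the compressed description of an exact optimum.

**Sequential testing:** Recursion (3) goes back to Arrow, Blackwell and Girshick [2]. Without a budget, Wald and Wolfowitz [15] proved the optimality of tests with two constant odds thresholds, and the convergence of finite-horizon thresholds is classical. Theorem 5.2 combines this convergence with the separation of the attainable odds to obtain an exact statement at finite $m$. Recent computations of truncated Bernoulli and ensemble tests use backward induction with numerically chosen multipliers [11] or linear programming [7]. Our keys are break-even prices of the kind used as finite-horizon bandit indices [10].

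**Algorithmic techniques:** Ahmad et al. [1] price American options on a binomial lattice with $T$ steps in $O(T\log^2T)$ time. Lemma 3.3 follows their idea. Their problem has no expectation constraint, so it corresponds to a single known price. Simulating an algorithm at an unknown parameter is due to Megiddo [9], and Lemma 4.2 combines that method with a halving argument [8]. Lemma A.1 is a form of the Euclidean induction of rotations, as generalized by Rauzy [14].

## 8. CONCLUSION

For error rates and selectivity in $(0,1)$ with $e_0+e_1<1$, an exactly optimal probabilistic filtering strategy can be found in $O(m\log^7m)$ arithmetic operations. For fixed rational parameters, $O(\log^6m)$ arithmetic operations and nearly linearly many bit operations suffice. These bounds are asymptotic: we have not optimized the logarithmic exponents or run experiments.

Our results do not give a near-linear bit bound that is uniform as $\delta\to0$. They also do not address multiple filters, or the conjecture of [13] on the best deterministic strategy.

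## APPENDIX

## A. PRODUCTS ALONG A ROTATION

**LEMMA A.1.** *Let $\Phi$ map $\{0,\dots,Q-1\}$ to square matrices and be constant on each of $k$ given intervals that partition its domain. For integers $0\le P,r<Q$, the ordered product*
$$\prod_{i=0}^{n-1}\Phi\big((r+iP)\bmod Q\big)$$
*can be computed with $O((k+\log Q)^2\log Q+\log n)$ matrix products and index operations. Every intermediate matrix is a product of at most $\max(n,Q)$ values of $\Phi$.*

PROOF. If $P=0$, use repeated squaring. If $P>Q/2$, reflect the residues by $x\mapsto Q-1-x$, which replaces $P$ by $Q-P$. So assume $1\le P\le Q/2$.

Cut the sequence of residues at each wrap-around. This leaves at most two partial laps, with complete laps between them. A complete lap starts at some $x\in[0,P)$ and contributes
$$\Phi'(x)=\Phi(x)\,\Phi(x+P)\,\Phi(x+2P)\cdots,$$
where the product runs over the arguments below $Q$. The next lap starts at $(x-Q)\bmod P$.

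For an integer $0\le e\le Q$, the number of these arguments below $e$ is $\lceil(e-x)/P\rceil$. It changes at most once as $x$ ranges over $[0,P)$. Applying this to the right endpoints of the $k$ half-open intervals shows that $\Phi'$ is constant on each of at most $k+1$ intervals.

Each value of $\Phi'$, and each partial lap, is a product of at most $k$ matrix powers with exponents at most $\lceil Q/P\rceil$. Together they cost $O(k^2\log(Q/P))$ products. The product of the complete laps is an instance of the same problem, with function $\Phi'$, modulus $P$ and step $(-Q)\bmod P$. Integer division gives its starting residue and its length.

The modulus at least halves in each round. So there are at most $\log_2Q$ rounds, each with at most $k+\log_2Q$ intervals. The terms $\log(Q/P)$ telescope to at most $\log Q$, and the final powering costs $O(\log n)$ products. This proves the count.

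In every round, a value of the current function is the product along the original orbit, from a residue in the current domain until its first return to that domain. It thus has at most $Q$ factors. Every intermediate matrix is part of such a product or of the requested product, which proves the last claim. □
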